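# Stochastic replicator dynamics in zero-sum games need not have a small-noise regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study replicator dynamics in two-agent zero-sum games under independent Itô payoff shocks of a common intensity $\sigma$. Engel and Piliouras argued that weak noise drives play to the face spanned by the equilibrium strategies, and gave an explicit condition for the noise to be weak. We establish limits on results of this kind. We construct a $6\times3$ integer game, with a continuum of equilibria, such that for all large $N$ and $\sigma=10^{-N}$ a given non-equilibrium strategy dies out almost surely if $N$ is even and survives almost surely if $N$ is odd. This holds from every interior initial condition. Varying one real parameter of the game produces any prescribed pattern of survival and extinction along a fixed sequence of noise levels tending to zero. If the equilibrium is unique, convergence to the equilibrium face does hold below a threshold that depends on the game. However, for every $K$ there is an open set of such $6\times5$ games in which the probability of this convergence switches between zero and one at least $K$ times while the explicit weak-noise condition is satisfied.

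## 1. Introduction

A zero-sum game divides each agent's strategies into the *essential* ones, which some Nash equilibrium uses, and the rest. Deterministic replicator dynamics respects this division. Its interior orbits need not converge, but they approach the *equilibrium face* spanned by the essential strategies [17]. Since Foster and Young [10], a standard way to test such a prediction has been to add noise and let its intensity tend to zero. This procedure presumes that the long-run behavior stops changing once the noise is weak enough.

Engel and Piliouras [7] studied the two-agent zero-sum version of the Foster–Young model. They found that all invariant measures are carried by pure strategy profiles. For games without an interior equilibrium, they described two regimes. Under strong noise every corner attracts. Under weak noise the attracting measures lie in the equilibrium face, which they interpret as convergence of the process to that face [7, Theorem 4.3(c), Remark 4.4(iv)]. They gave explicit conditions for both regimes [7, Theorem 4.3(d)] and left the range between them open [7, Remark 4.4(ii)]. This raises the following questions.

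*Does every zero-sum game have a small-noise regime? How often can the fate of a strategy change with the noise intensity? Can an explicit criterion decide it?*

**Our results.** Consider independent shocks of intensity $\sigma$ on all strategies of the game

$$
\begin{pmatrix}
0&0&0\\ 1&-100&0\\ -100&1&0\\ -1&0&1\\ 2&-200&-500\\ -200&2&-500
\end{pmatrix},
$$

whose rows are numbered $0,\dots,5$. Row 0 is the only essential row, and the column agent has a polygon of optimal strategies. Let $\sigma=10^{-N}$ with $N$ large, and start anywhere in the interior. Theorem 4.5 shows that, almost surely:

- if $N$ is even, row 4 survives and row 5 dies out exponentially fast;
- if $N$ is odd, row 5 survives and row 4 dies out exponentially fast.

Each alternative holds on a whole interval of intensities. The time averages also differ by an amount that does not vanish with $\sigma$. The upper limit of the average weight on the last column is close to $100/201$ in the first case and to $1/102$ in the second.

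Consequently, no criterion built from polynomial inequalities, exponentials and logarithms characterizes extinction. By varying one real parameter, we can also prescribe the fate of row 5 arbitrarily along a fixed sequence $\sigma_k\to0$ (Corollary 4.6).

When the equilibrium is unique, a standard regret argument gives convergence to the equilibrium face for sufficiently weak noise (Proposition 3.3). The explicit condition of [7] does not guarantee this convergence, even for generic games. On suitable open sets of $6\times5$ games, convergence switches on and off any prescribed finite number of times within the range of that condition (Theorem 5.1).

The proof reduces the diffusion to a deterministic piecewise linear system, in which the column agent's time average bounces inside the polygon of optimal strategies. A special bounce occurs after about $\log_{100}(1/\sigma^2)$ ordinary ones, and the game detects the parity of this number.

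## 2. Related Work

**Stochastic replicator dynamics and extinction.** The closest work is [7]. Mertikopoulos and Viossat [15] derived the same equation from imitation under payoff shocks. They showed that strictly dominated strategies vanish under weak noise and can survive under strong noise. The scores in (3.2) are integrated versions of their noise-adjusted payoffs. Noisy exponential learning [2, 3] has a different Itô drift. In that model the stable faces are those closed under better replies, at every noise level [3].

General extinction criteria use growth rates averaged over invariant measures on the boundary [9, 12]. They give sufficient conditions, whereas our result restricts what a necessary and sufficient condition can look like.

**Time averages and best replies.** The connection between time averages of replicator dynamics and best-reply dynamics is due to Gaunersdorfer and Hofbauer [11] and to Hofbauer, Sorin and Viossat [13]. A stochastic version appears in [2]. We use this idea in the form of fluid limits, as in queueing theory [5].

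Moon [16] studies fictitious play in zero-sum games where one agent's optimal set has positive volume. He shows how inertia inside that set and deviations at its boundary can prevent convergence to a point. Our game has a similar geometry, but our subject is the dependence on the noise.

**Vanishing-noise limits.** For regular perturbations of finite Markov chains, the stationary distribution has a vanishing-noise limit [19]. Re-entrant noise-induced transitions are known for stochastic oscillators [14]. Gibbs measures can fail to converge at zero temperature [4, 8], and singular differential equations can depend log-periodically on a vanishing regularization [6]. We know of no earlier finite game in which almost sure extinction and almost sure survival alternate infinitely often as the noise varies.

## 3. Stochastic replicator dynamics in zero-sum games

This section reduces the stochastic problem to a deterministic one. The proofs of its two lemmas are in Appendix A.

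### 3.1. Model

Let $\mathbf A=(a_{ij})$ be the $n\times m$ payoff matrix of the row agent, and let $w$ be the value of the game. We consider the Itô equation

$$
\begin{aligned}
d\mathbf X&=(\operatorname{diag}\mathbf X-\mathbf X\mathbf X^\top)(\mathbf{AY}\,dt+\sigma\,dW),\\
d\mathbf Y&=(\operatorname{diag}\mathbf Y-\mathbf Y\mathbf Y^\top)(-\mathbf A^\top\mathbf X\,dt+\sigma\,d\tilde W),
\end{aligned}\tag{3.1}
$$

where $W$ and $\tilde W$ are independent standard Brownian motions. This is model (4.5) of [7] with equal intensities. The initial condition is always an arbitrary pair of fully mixed strategies, and the solution then stays fully mixed. We write

$$\varepsilon=\sigma^2>0,\qquad \bar{\mathbf X}(t)=\frac1t\int_0^t\mathbf X\,ds,\qquad \bar{\mathbf Y}(t)=\frac1t\int_0^t\mathbf Y\,ds .$$

Row $i$ *dies out* if $\limsup_{t\to\infty} t^{-1}\ln X_i(t)<0$. It *survives* if $\liminf_{t\to\infty}\bar X_i(t)>0$ and $\limsup_{t\to\infty}X_i(t)=1$.

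### 3.2. Fluid paths

To functions $T:[0,\infty)\to\mathbb R^n$ and $S:[0,\infty)\to\mathbb R^m$, which represent cumulative play, we attach the *scores*

$$u_i=\{\mathbf AS\}_i+\varepsilon T_i,\qquad v_j=-\{\mathbf A^\top T\}_j+\varepsilon S_j. \tag{3.2}$$

A *fluid path* for $(\mathbf A,\varepsilon)$ is a Lipschitz pair $(T,S)$ starting at zero such that, for almost every $t$, some pure profile $(i,j)$ satisfies

$$\dot T=e_i,\qquad \dot S=e_j,\qquad u_i=\max u,\qquad v_j=\max v .$$

We then say that $(i,j)$ is *played* at time $t$. Statements about what is played are understood up to null sets. Row $i$ *leads* at time $t$ if $u_i(t)=\max u(t)$.

When $(i,j)$ is played, $\dot u_i+\dot v_j=2\varepsilon$. Every fluid path therefore satisfies

$$\max u(t)+\max v(t)=2\varepsilon t. \tag{3.3}$$

In particular, the mixed profile $(T(1),S(1))$ has a small duality gap:

$$\max_i\{\mathbf AS(1)\}_i-\min_j\{\mathbf A^\top T(1)\}_j\le2\varepsilon. \tag{3.4}$$

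**Lemma 3.1.**

(a) *If $(\mathbf A_\nu,\varepsilon_\nu)\to(\mathbf A,\varepsilon)$, then any sequence of corresponding fluid paths has a subsequence converging locally uniformly to a fluid path for $(\mathbf A,\varepsilon)$.*

(b) *Almost surely, every sequence $\lambda_\nu\to\infty$ has a subsequence along which $t\mapsto\big(t\bar{\mathbf X}(\lambda_\nu t),\,t\bar{\mathbf Y}(\lambda_\nu t)\big)$ converges locally uniformly to a fluid path.*

That the limits in (b) play only pure profiles is a pathwise counterpart of [7, Theorem 4.3(a)].

Call row $i$ *silent* for $(\mathbf A,\varepsilon)$ if there is no fluid path on which it leads at time $1$. Call it *active* if $T_i(1)>0$ on every fluid path.

**Lemma 3.2.** *A silent row dies out almost surely, and an active row survives almost surely. Being silent and being active are both open conditions on $(\mathbf A,\varepsilon)$.*

### 3.3. What weak noise guarantees

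The next proposition is the usual consequence of a small duality gap (compare [7, Appendix C]). The same statements hold for columns.

**Proposition 3.3.** *Consider (3.1) in any zero-sum game.*

(a) *If $\gamma=w-\{\mathbf{Aq}\}_i>0$ for some optimal $\mathbf q$, then $\limsup_{t\to\infty}\bar X_i(t)\le2\sigma^2/\gamma$ almost surely.*

(b) *If row $i$ is a best reply to no optimal $\mathbf q$, it dies out almost surely for all sufficiently small $\sigma$.*

(c) *If row $i$ is used by every optimal $\mathbf p$, it survives almost surely for all sufficiently small $\sigma$.*

*In particular, if the equilibrium is unique, the process converges almost surely to the equilibrium face for all $\sigma$ below a threshold depending on $\mathbf A$.*

*Proof.* By (3.4), $\gamma T_i(1)\le w-T(1)^\top\mathbf{Aq}\le2\varepsilon$. Lemma 3.1(b) then gives (a).

By (3.4) and compactness, the distance from $(T(1),S(1))$ to the equilibrium set tends to zero with $\varepsilon$, uniformly over fluid paths. In case (c), row $i$ is therefore active for small $\varepsilon$. In case (b) it is silent for small $\varepsilon$, since $u_i(1)\le\{\mathbf AS(1)\}_i+\varepsilon<w\le\max u(1)$. Lemma 3.2 applies in both cases.

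Finally, by strict complementarity [1], each inessential strategy does strictly worse than the value against some optimal strategy of the opponent. If the equilibrium is unique, (b) thus applies to all inessential strategies. ∎

**Example 3.4.** Uniqueness cannot be dropped, even in classical games. Two-finger Morra has the matrix

$$\begin{pmatrix}0&2&-3&0\\-2&0&0&3\\3&0&0&-4\\0&-3&4&0\end{pmatrix}$$

and the optimal strategies $(0,r,1-r,0)$ with $4/7\le r\le3/5$.

Suppose that the process converges to the equilibrium face with positive probability. Then some fluid path plays only the two middle strategies of each agent, so that $\max u+\max v=\varepsilon(\max_iT_i+\max_jS_j)$. By (3.3), $(T(1),S(1))$ is a pure profile, and its duality gap is at least $4$. For $\sigma^2<2$ this contradicts (3.4).

## 4. A game with infinitely many noise-induced transitions

For $10^2\le L\le10^4$, let $\mathbf A_L$ be the matrix

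$$
\begin{array}{c|ccc}
 &a&b&c\\\hline
0&0&0&0\\
1&1&-L&0\\
2&-L&1&0\\
3&-1&0&1\\
4&2&-2L&-5L\\
5&-2L&2&-5L
\end{array}
$$

Its value is $0$. The optimal column strategies form the polygon $y_a\le Ly_b$, $y_b\le Ly_a$, $y_c\le y_a$. Row 0 is the only essential row, because all other rows lose against the optimal strategy $(2,2,1)/5$.

The mechanism is as follows. Most of the time, row 0 is played against a single column. Rows 1 and 2 make the column agent alternate between $a$ and $b$, and each alternation multiplies the time by about $L$. Meanwhile the average weight of $c$ decays. Once it has fallen to order $\varepsilon$, row 4 preempts row 1, or row 5 preempts row 2, and the column agent moves to $c$. Row 3 then ends this excursion and resets the count.

In Lemmas 4.1–4.4 we fix an arbitrary fluid path for $(\mathbf A_L,\varepsilon)$, with $\varepsilon$ below a sufficiently small absolute constant. All constants in $O(\cdot)$ are absolute. We write $\xi\simeq\zeta$ for $\xi=(1+O(\varepsilon))\zeta$.

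### 4.1. Basic estimates

Let $\Theta=t-T_0$ be the time spent on rows $1,\dots,5$, and set

$$
\begin{aligned}
U_i&=u_i-u_0=\{\mathbf A_LS\}_i+\varepsilon(T_i-T_0),\\
E_j&=2\varepsilon t-u_0-v_j=\{\mathbf A_L^\top T\}_j+\varepsilon(t-S_j+\Theta).
\end{aligned}
$$

By (3.3),

$$h:=\max_iU_i=\min_jE_j\ge0 .$$

When $(i,j)$ is played, we have $U_i=E_j=h$ and

$$\dot U_{i'}=a_{i'j}+\varepsilon(\mathbf 1_{i'=i}-\mathbf 1_{i=0}),\qquad \dot E_{j'}=a_{ij'}+\varepsilon(\mathbf 1_{j'\ne j}+\mathbf 1_{i\ne0}). \tag{4.1}$$

The noise level will enter the outcome through the identities

$$
\begin{aligned}
U_4-2U_1&=\varepsilon(T_0+T_4-2T_1)-5LS_c,\\
U_5-2U_2&=\varepsilon(T_0+T_5-2T_2)-5LS_c .
\end{aligned}\tag{4.2}
$$

**Lemma 4.1.** *The following hold at every time $t>0$.*

(a) *$2h+T_3+(L-1)(\Theta-T_3)\le4\varepsilon t$. In particular, $\Theta\le4\varepsilon t$ and $h\le2\varepsilon t$.*

(b) *$S_a\ge t/(3L)$ and $S_b\ge t/(3L)$.*

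(c) *If row 4 or 5 leads, then $5LS_c\le3\varepsilon t$.*

(d) *If row 1 or 4 leads, then $S_a\simeq LS_b$. If row 2 or 5 leads, then $S_b\simeq LS_a$. If row 3 leads, then $S_c\simeq S_a$.*

*Proof.* Part (a) follows from

$$2h\le E_a+E_b=\varepsilon(2t-S_a-S_b+2\Theta)-T_3-(L-1)(T_1+T_2+2T_4+2T_5). \tag{4.3}$$

Since $|\{\mathbf A_LS\}_i-U_i|\le\varepsilon t$, every row satisfies $\{\mathbf A_LS\}_i\le3\varepsilon t$. Rows 1, 2 and 3 give

$$S_a\le LS_b+3\varepsilon t,\qquad S_b\le LS_a+3\varepsilon t,\qquad S_c\le S_a+3\varepsilon t.$$

Together with $S_a+S_b+S_c=t$, these inequalities imply (b).

If row 4 leads, then $U_4-2U_1\ge-h$. By (4.2), $5LS_c\le\varepsilon t+h\le3\varepsilon t$. Row 5 is treated in the same way, which proves (c).

A leading row has $U_i\ge0$, and hence $|\{\mathbf A_LS\}_i|\le3\varepsilon t$. With (b) and (c), this gives (d). ∎

### 4.2. Flights and turning times

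A *flight* is a connected component of the open set of times $t>0$ at which only row 0 leads, that is, at which $U_1,\dots,U_5<0$.

**Lemma 4.2.**

(a) *During a flight a single profile $(0,j)$ is played. We call it a $j$-flight.*

(b) *Row 0 is played only during flights.*

(c) *Every $j$-flight is an interval $(s,s')$ with $0<s<s'<\infty$. A row $i$ with $a_{ij}<0$ leads at $s$, and a row $i$ with $a_{ij}>0$ leads at $s'$.*

*Proof.* (a) During a flight, $h=0$. By (4.1), each $E_j$ is nondecreasing there and increases whenever another column is played. If column $j$ is played at time $t$, then $E_j(t)=0$. Since $E_j\ge0$, no other column was played earlier in the flight.

(b) When row 0 is played, all $U_i$ are at most $0$. For $i\ge1$ we have $\dot U_i=0$ almost everywhere on $\{U_i=0\}$, whereas $\dot U_i=a_{ij}-\varepsilon\ne0$ when $(0,j)$ is played. Hence $U_1,\dots,U_5<0$ at almost every time at which row 0 is played.

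(c) Lemma 4.1(b) excludes $s=0$ and $s'=\infty$. At $s'$ some $U_i$ reaches zero from below, so its slope $a_{ij}-\varepsilon$ is positive.

Suppose that no row with $a_{ij}<0$ leads at $s$. Then no such row is played on some interval $(s-\delta,s)$, so $E_j$ is nondecreasing there. Since $E_j\ge0$ and $E_j(s)=0$, it vanishes on that interval. By (4.1), the profile played there is $(0,j)$. On $(s-\delta,s')$, each of $U_1,\dots,U_5$ is thus affine, nonconstant and nonpositive. All five are then negative at $s$, which contradicts the maximality of the flight. ∎

In each case below, at least one of the listed rows therefore leads.

| flight | at its start | at its end |
|---|---|---|
| $a$ | 2, 3, 5 | 1, 4 |
| $b$ | 1, 4 | 2, 5 |
| $c$ | 4, 5 | 3 |

Parts (a) and (b) also show that

$$S_j(s')\le S_j(s)+\Theta(s')\qquad\text{if $(s,s')$ meets no $j$-flight.} \tag{4.4}$$

A *turning time* is a time $t>0$ at which one of the rows $1,2,4,5$ leads.

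**Lemma 4.3.** *There are numbers $z_k>0$, $k\in\mathbb Z$, with $z_{k+1}\simeq Lz_k$, and each turning time can be given an integer index, so that the following hold.*

(a) *If row 1 or 4 leads, the index $k$ is even, $S_a\simeq z_k$ and $S_b\simeq z_{k-1}$. If row 2 or 5 leads, the index $k$ is odd, $S_b\simeq z_k$ and $S_a\simeq z_{k-1}$. In both cases,*

$$z_k<S_a+S_b<1.015\,z_k. \tag{4.5}$$

(b) *The index is nondecreasing in time and takes every integer value.*

(c) *Only finitely many $c$-flights meet any compact subset of $(0,\infty)$. Each of them ends with $S_c\simeq z_\ell$ for some even $\ell$.*

*Proof.* On a $b$-flight $(s,s')$, the function $S_a$ is constant. By Lemmas 4.1(d) and 4.2(c), $S_b(s)\simeq S_a/L$ and $S_b(s')\simeq LS_a$. Hence $s'-s\ge(L-1)S_a\ge s/4$.

If instead an interval $(s,s')$ meets no $b$-flight, then (4.4) and Lemma 4.1(a),(b) give $S_b(s')\simeq S_b(s)$. Hence $s'\le3LS_b(s')\le4Ls$.

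The $b$-flights therefore form a two-sided sequence $(t_{2r},t_{2r+1})$, $r\in\mathbb Z$, which accumulates exactly at $0$ and at $\infty$. Put

$$z_{2r}=S_a(t_{2r}),\qquad z_{2r+1}=S_b(t_{2r+1}).$$

Then $z_{2r+1}\simeq Lz_{2r}$. Throughout the gap $[t_{2r-1},t_{2r}]$ we have $S_b\simeq z_{2r-1}$. In particular, $z_{2r}\simeq LS_b(t_{2r})\simeq Lz_{2r-1}$.

Every turning time lies in one such gap. Give it the index $2r$ if row 1 or 4 leads, and $2r-1$ if row 2 or 5 leads. By Lemma 4.1(d), these cases exclude each other and the stated estimates for $S_a$ and $S_b$ hold. They give $S_a+S_b\simeq(1+1/L)z_k$, and hence (4.5).

Since $S_a+S_b$ is nondecreasing, (4.5) shows that the index is nondecreasing. The time $t_k$ has index $k$. This proves (b).

At the start $s$ of a $c$-flight, row 4 or 5 leads. Thus $S_c(s)=O(\varepsilon s)$ and, by (a), $S_a(s)\simeq z_\ell$ with $\ell$ even. During the flight $S_a$ is constant, and at its end $S_c\simeq S_a$. The flight has length at least $s/(4L)$ by Lemma 4.1(b). This proves (c). ∎

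### 4.3. Locating the surviving strategies

The last lemma shows that a $c$-flight must occur once the weight of column $c$ is small enough.

**Lemma 4.4.** *Let $t_*$ be $0$ or the end of a $c$-flight, and let $k\in\mathbb Z$ satisfy*

$$5LS_c(t_*)\le0.51\,\varepsilon z_k .$$

*Suppose that no $c$-flight starts in $[t_*,z_k]$. Then there is a next $c$-flight after $t_*$, and it starts at a turning time of index $k$. Immediately before it, row 4 (if $k$ is even) or row 5 (if $k$ is odd) is played on an interval of positive length.*

*Proof.* **1. A long flight.** If $t_*>0$, row 3 leads at $t_*$, so $t_*\le4LS_c(t_*)=O(\varepsilon z_k)$ by Lemma 4.1(b),(d). On $[t_*,z_k]$, (4.4) gives

$$S_c(t)\le S_c(t_*)+4\varepsilon t=O(\varepsilon z_k).$$

If row 3 leads at a time $t$ in this interval, then $t/(3L)\le S_a\simeq S_c$, and so $t=O(\varepsilon z_k)$. By Lemma 4.1(a), it follows that

$$T_3(z_k)=O(\varepsilon^2z_k). \tag{4.6}$$

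By (4.5), a turning time in $[t_*,z_k]$ has index at most $k-1$. It is therefore at most $1.015z_{k-1}+O(\varepsilon z_k)$, which is less than $s:=1.02z_{k-1}$.

Thus $[s,z_k]$ lies in a single flight. By hypothesis this is not a $c$-flight, so its end $\tau>z_k$ is a turning time. At $\tau$ we have $S_a+S_b\ge(1-O(\varepsilon))z_k$, so the index of $\tau$ is at least $k$. A turning time of index $k$ exists. It exceeds $z_k$ by (4.5), and hence is at least $\tau$. So $\tau$ has index exactly $k$.

Assume that $k$ is even, so that the flight is an $a$-flight. For odd $k$, the argument below applies after exchanging $a$ with $b$, row 1 with row 2, and row 4 with row 5.

**2. The state at time $\tau$.** The functions $S_c$ and $T_3$ are constant on $[s,\tau]$. By (4.4), (4.6) and Lemma 4.1(a),

$$
\begin{aligned}
5LS_c(\tau)&\le5L\Big(S_c(t_*)+T_3(s)+\frac{4\varepsilon s}{L-1}\Big)\\
&\le\Big(0.51+\frac{20.4}{L-1}+O(\varepsilon)\Big)\varepsilon z_k\le\frac34\varepsilon\tau .
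\end{aligned}
$$

Since $T_0+T_4-2T_1\ge t-3\Theta$, identity (4.2) gives $U_4-2U_1\ge\varepsilon\tau/5$ at time $\tau$. At that time $h=0$ and row 1 or 4 leads. Therefore

$$U_4(\tau)=0,\qquad U_1(\tau)\le-\varepsilon\tau/10 .$$

During $[s,\tau]$, both $E_b$ and $E_c$ grow at rate $\varepsilon$. Moreover, $E_c\le T_3+\varepsilon(t+\Theta)$. Using (4.6), we obtain

$$E_a(\tau)=0,\qquad E_b(\tau)\ge0.98\,\varepsilon\tau,\qquad 0<E_c(\tau)\le1.01\,\varepsilon\tau .$$

**3. The switch to column $c$.** Let $J=[\tau,\tau+\varepsilon\tau/(4L)]$. On $J$ we have $S_a\simeq LS_b$ and $S_c=O(\varepsilon\tau)$, so rows 2, 3 and 5 cannot lead. Row 1 cannot lead either, because $\dot U_1\le1+\varepsilon$ keeps $U_1$ negative. The bounds $\dot E_b\ge-2L$ and $\dot E_a\le2+2\varepsilon$ give $E_b\ge0.48\,\varepsilon\tau>E_a$ on $J$. So column $b$ is not played.

Play on $J$ is thus governed by the signs of $U_4$ and of $D=E_c-E_a$. Row 4 is played if $U_4>0$, and row 0 if $U_4<0$. Column $a$ is played if $D>0$, and column $c$ if $D<0$. By (4.1), $\dot D\le-5L$ whenever row 4 is played.

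Initially $D>0$, so column $a$ is played and $U_4$ becomes positive. The profile $(4,a)$ is then played until $D$ reaches zero. This takes a time $\delta_1$ with

$$0<\delta_1\le0.202\,\varepsilon\tau/L.$$

At that moment $U_4=(2+\varepsilon)\delta_1>0$. So row 4 continues, and $D$ becomes negative. The profile $(4,c)$ is played until $U_4$ returns to zero, which takes the time

$$\delta_2=\frac{(2+\varepsilon)\delta_1}{5L-\varepsilon}<\frac{\delta_1}{100}.$$

The time $\tau'=\tau+\delta_1+\delta_2$ lies in the interior of $J$, and $D(\tau')<0$. Hence column $c$ continues and $U_4$ becomes negative. A $c$-flight starts at $\tau'$. Since $\tau'-\tau=O(\varepsilon\tau)$, the index of $\tau'$ is $k$ by (4.5). ∎

We can now prove the main result.

**Theorem 4.5 (No small-noise regime).** *There are absolute constants $N_0$ and $C$ with the following property. Let $10^2\le L\le10^4$, and consider (3.1) for $\mathbf A_L$ from any interior initial condition. Then, almost surely:*

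(a) *If $0<\sigma^2\le L^{-N_0}$, then $\liminf_{t\to\infty}(1-\bar X_0(t))\ge\sigma^2/(8L^4)$. In particular, the process does not converge to the equilibrium face.*

(b) *If $10L^{-N-1}\le\sigma^2\le L^{-N}$ for an even $N\ge N_0$, then row 4 survives, row 5 dies out, and*

$$\Big|\limsup_{t\to\infty}\bar Y_c(t)-\frac{L}{2L+1}\Big|\le C\sigma^2 .$$

(c) *If $10L^{-N-1}\le\sigma^2\le L^{-N}$ for an odd $N\ge N_0$, then row 5 survives, row 4 dies out, and*

$$\Big|\limsup_{t\to\infty}\bar Y_c(t)-\frac{1}{L+2}\Big|\le C\sigma^2 .$$

*Proof.* Fix a fluid path. In Steps 1–4 we assume $10L^{-N-1}\le\varepsilon\le L^{-N}$. By choosing $N_0$ large, we make $N\varepsilon$ as small as needed.

**1. The $c$-flights accumulate at time $0$.** Otherwise, choose $k$ so that no $c$-flight starts before $2z_k$. Lemma 4.4 with $t_*=0$ gives a $c$-flight starting at a turning time of index $k$. By (4.5) and Lemma 4.1(c), that time is less than $2z_k$, a contradiction.

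**2. From one $c$-flight to the next.** Let $t_*$ be the end of a $c$-flight. By Lemma 4.3(c), $S_c(t_*)\simeq z_\ell$ with $\ell$ even. Put

$$k=\ell+N+2,$$

so that $k$ has the same parity as $N$.

Suppose that row 4 or 5 leads at a time $t\ge t_*$ of index at most $k-1$. By Lemma 4.1(c) and (4.5), $t\le1.02z_{k-1}$. Using $\varepsilon\le L^{-N}$, we get

$$3\varepsilon t\le(3.06+O(N\varepsilon))\,\varepsilon L^{N+1}z_\ell\le4Lz_\ell<5LS_c(t).$$

This contradicts Lemma 4.1(c). From $t_*$ on, rows 4 and 5 can therefore lead only at times of index at least $k$. By (4.5), no $c$-flight starts in $[t_*,z_k]$.

On the other hand, $\varepsilon\ge10L^{-N-1}$ gives

$$5LS_c(t_*)=(1+O(N\varepsilon))\,5L^{-N-1}z_k\le0.51\,\varepsilon z_k .$$

By Lemma 4.4, the next $c$-flight exists and starts at a time $t^*$ of index $k$. The index is monotone, so every time in $[t_*,t^*]$ at which row 4 or 5 leads has index exactly $k$.

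**3. Survival and extinction.** By Steps 1 and 2 and Lemma 4.3(c), the $c$-flights and the intervals $[t_*,t^*]$ between them cover $(0,\infty)$.

Let $N$ be even. Row 5 can lead only at an odd index, so it leads at no positive time. Row 4 is played before every $c$-flight, so $T_4(1)>0$. The fluid path was arbitrary. Hence row 5 is silent, row 4 is active, and Lemma 3.2 applies. For odd $N$, the two rows exchange roles.

**4. Time averages.** Let $\kappa=L/(2L+1)$ for even $N$, and $\kappa=1/(L+2)$ for odd $N$. At the end of each $c$-flight we have $S_c\simeq S_a$. We also have $S_a\simeq LS_b$ if $N$ is even, and $S_b\simeq LS_a$ if $N$ is odd. Thus $S_c/t\simeq\kappa$ at that time.

The ratio $S_c/t$ increases during a $c$-flight. By (4.4), on $[t_*,t^*]$ it is at most $S_c(t_*)/t_*+4\varepsilon$. Every fluid path therefore satisfies

$$\sup_{t>0}S_c(t)/t=\kappa+O(\varepsilon).$$

Now apply Lemma 3.1(b) to a sequence along which $\bar Y_c$ tends to its upper limit. On the resulting fluid path, $S_c(t)/t\le\limsup\bar Y_c$ for all $t>0$, with equality at $t=1$. This completes (b) and (c).

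**5. Part (a).** This step uses only Lemmas 4.1–4.3, which hold for all small $\varepsilon$. In the notation of the proof of Lemma 4.3, choose $r$ with $t_{2r}\le1<t_{2r+2}$. Then

$$1<t_{2r+2}\le3Lz_{2r+2}\le4L^3z_{2r}.$$

At the start $t_{2r}$ of a $b$-flight we have $0=E_b\ge-2L\Theta+\varepsilon S_a$. Hence $\Theta(1)\ge\varepsilon z_{2r}/(2L)\ge\varepsilon/(8L^4)$, and Lemma 3.1(b) gives (a). ∎

**Corollary 4.6.**

(a) *There is $k_0$ such that the noise levels $\sigma_k^2=10^{-10^k}$, $k\ge k_0$, have the following property. For every set $F\subset\{k_0,k_0+1,\dots\}$ there is a real $L\in[10^3,10^4]$ such that row 5 of $\mathbf A_L$ survives almost surely at $\sigma_k$ if $k\in F$, and dies out almost surely at $\sigma_k$ if $k\notin F$.*

(b) *Consider the set of pairs $(\mathbf A,\sigma)\in\mathbb R^{6\times3}\times(0,\infty)$ for which the last row dies out almost surely from every interior initial condition. This set is not first-order definable in $(\mathbb R,+,\cdot,<,\exp)$. In particular, it is not semialgebraic.*

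*Proof.* (a) Take $k_0\ge2$ with $10^{k_0-1}\ge N_0$. Put

$$\theta=0.3+\sum_{k\in F}10^{-k},\qquad L=10^{1/\theta}.$$

For $k\ge k_0$ we can write $10^k\theta=N_k+f_k$, where $0\le f_k\le1/9$ and the integer $N_k\ge N_0$ is odd exactly when $k\in F$. Then $\sigma_k^2=L^{-N_k-f_k}$ lies in $[10L^{-N_k-1},L^{-N_k}]$, and Theorem 4.5 applies.

(b) By Wilkie's theorem [18], every subset of $\mathbb R$ definable in this structure is a finite union of points and intervals. By Theorem 4.5, the section of our set at $\mathbf A_{100}$ has infinitely many components. ∎

**Remark 4.7.**

(i) Theorem 4.3(c)(ii) of [7] is formally stated for measures that are attracting in the sense of a Lyapunov function. Our results refute the convergence statement drawn from it in [7, Remark 4.4(iv)]. They do not conflict with the description of the invariant measures in [7, Theorem 4.3(a)].

(ii) Theorem 4.5(a) shows that the order $\sigma^2$ in Proposition 3.3(a) is optimal.

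(iii) Rows 4 and 5 are each a best reply to some optimal column strategy, but no equilibrium uses them. They thus fall between cases (b) and (c) of Proposition 3.3. For such a row, neither conclusion need hold for all small $\sigma$.

## 5. The example revisited: games with a unique equilibrium

The game $\mathbf A_L$ has many equilibria. By Proposition 3.3, this is necessary for transitions that accumulate at $\sigma=0$. We now show that any finite number of transitions also occurs in generic games.

Suppose that the equilibrium $(\mathbf p,\mathbf q)$ is unique and that $\mathbf q$ is fully mixed. For equal intensities, the small-noise condition of [7, Theorem 4.3(d)] then reads

$$\min_{i:\,p_i=0}\big(w-\{\mathbf{Aq}\}_i\big)>\frac{n+m}{2}\,\sigma^2. \tag{5.1}$$

**Theorem 5.1.** *There is an integer $N_1\ge1$ such that, for every $K\ge1$, some nonempty open set of $6\times5$ matrices with entries in $[-501,3]$ has the following properties.*

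(a) *Each game in the set has a unique equilibrium $(\mathbf p,\mathbf q)$. Row 5 is its only inessential strategy, and $w-\{\mathbf{Aq}\}_5>1$. In particular, (5.1) holds for all $\sigma\le0.4$.*

(b) *Let $\sigma=10^{-N}$ with $N_1\le N\le N_1+K$. From every interior initial condition, the process converges to the equilibrium face with probability one if $N$ is even, and with probability zero if $N$ is odd.*

*Proof.* **1. Two unused columns.** Let $L=100$. Append two columns $d_2,d_4$ to $\mathbf A_L$, where $d_i$ has the entry $1$ in row $i$ and zeros elsewhere. Call the result $\mathbf B_0$. We show that, for small $\varepsilon$, no fluid path of $\mathbf B_0$ uses the new columns.

Define $U_i$, $E_j$, $h$ and $\Theta$ as before. Formula (4.3) is unchanged. Hence $\Theta\le4\varepsilon t$ and $\{\mathbf B_0S\}_i\le3\varepsilon t$ for all $i$.

Let $d$ be a new column. Its entries are nonnegative, so $E_d\ge\varepsilon(t-S_d)$. If $(0,d)$ were played at a time $t>0$, then $E_d=0$ and $S_d=t$. This would give $\{\mathbf B_0S\}_i=t$ for $i=2$ or $i=4$, which is impossible. It follows that

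$$S_{d_2}+S_{d_4}\le\Theta\le4\varepsilon t,\qquad E_d\ge(1-4\varepsilon)\varepsilon t .$$

Row 3 gives $S_c\le S_a+3\varepsilon t$, and so $S_a+S_b\ge(\tfrac12-O(\varepsilon))t$. By (4.3),

$$h\le(\tfrac34+O(\varepsilon))\varepsilon t<E_d .$$

Thus a new column never has maximal score at a positive time. Every fluid path of $\mathbf B_0$ is therefore a fluid path of $\mathbf A_L$, with two zero coordinates added.

By Step 3 of the proof of Theorem 4.5, there is $N_1$ such that, at $\sigma=10^{-N}$ with $N\ge N_1$, row 5 of $\mathbf B_0$ is silent for even $N$ and active for odd $N$. By Lemma 3.2, the same holds for the finitely many $N\in[N_1,N_1+K]$ throughout an open neighborhood $\mathcal O$ of $\mathbf B_0$.

**2. A unique equilibrium.** Obtain $\mathbf B_\rho$ from $\mathbf B_0$ by replacing row 0 with $-\rho$ times the sum of rows $1,\dots,4$. Choose $\rho>0$ so small that $\mathbf B_\rho\in\mathcal O$ and all its entries lie in $(-501,3)$. Let

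$$\mathbf p\propto(1,\rho,\rho,\rho,\rho,0),\qquad \mathbf q\propto(L,\,1,\,L,\,L^2-1,\,5L^2).$$

Then $\mathbf p^\top\mathbf B_\rho=0$ and $\{\mathbf B_\rho\mathbf q\}_i=0$ for $i\le4$, while

$$\{\mathbf B_\rho\mathbf q\}_5=-\frac{7L^2-2}{6L^2+2L}<-1 .$$

Let $\mathbf G$ be the square matrix formed by rows $0,\dots,4$. It has rank four, and its left and right kernels are spanned by the positive vectors $(p_0,\dots,p_4)$ and $\mathbf q$.

The linear system $\mathbf{Gy}=w\mathbf 1$, $\mathbf 1^\top\mathbf y=1$ in the unknowns $(\mathbf y,w)$ is nonsingular. Indeed, multiplying the homogeneous system by the left kernel vector gives $w=0$. Then $\mathbf y$ is a multiple of $\mathbf q$ with sum zero, so $\mathbf y=0$. The same argument applies to $\mathbf G^\top$.

For all matrices near $\mathbf B_\rho$, both systems therefore have unique solutions with positive strategy weights, and row 5 falls short of $w$ by more than $1$. These solutions form an equilibrium. By complementary slackness, every equilibrium avoids row 5 and solves the same systems, so the equilibrium is unique. This proves (a) on a small neighborhood of $\mathbf B_\rho$ inside $\mathcal O$.

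The equilibrium face of these games is $\{x_5=0\}$. Part (b) now follows from Step 1 and Lemma 3.2. ∎

Since $K$ is arbitrary, the threshold in Proposition 3.3 has no positive lower bound depending only on the numbers of strategies, a bound on the payoffs, and a lower bound on the margin in (5.1).

## 6. Conclusion

Under Itô payoff shocks, a zero-sum game need not have a small-noise regime. In one $6\times3$ game, the surviving strategies and the range of the time averages keep changing as the noise tends to zero, even though each outcome we identify holds almost surely from every interior starting point. Uniqueness of the equilibrium restores a small-noise regime, but it does not bound the number of transitions above that regime.

We have not described the behavior between the intervals of Theorem 4.5. We also do not know whether infinitely many transitions can occur when one agent has only two strategies, or whether they can accumulate at a positive noise level in a game with a unique equilibrium.

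## Appendix A. Proofs for fluid paths (Section 3)

Call a Lipschitz pair $(T,S)$ starting at zero a *relaxed path* if it has the following two properties.

- The derivatives $\dot T$ and $\dot S$ are probability vectors almost everywhere.
- Each $T_i$ is locally constant on $\{u_i<\max u\}$, and each $S_j$ is locally constant on $\{v_j<\max v\}$.

Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. On a relaxed path we therefore have, almost everywhere,

$$\frac{d}{dt}(\max u+\max v)=\dot T^\top\dot u+\dot S^\top\dot v=\varepsilon\big(|\dot T|^2+|\dot S|^2\big), \tag{A.1}$$

where $|\cdot|$ is the Euclidean norm. The payoff terms cancel because the game is zero-sum. A probability vector has norm one only if it is pure. Hence a relaxed path is a fluid path if and only if it satisfies (3.3).

*Proof of Lemma 3.1.* (a) The paths are uniformly Lipschitz, so a subsequence converges by the Arzelà–Ascoli theorem. The scores converge as well. A strict inequality $u_i<\max u$ for the limit at some time holds on a fixed neighborhood of that time for all large $\nu$, and likewise for $v_j$. The limit is therefore a relaxed path. Identity (3.3) also passes to the limit.

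(b) Itô's formula gives

$$d\ln X_i=\Big(\{\mathbf{AY}\}_i+\varepsilon X_i-\mathbf X^\top\mathbf{AY}-\frac\varepsilon2(1+|\mathbf X|^2)\Big)dt+\sigma(e_i-\mathbf X)^\top dW,$$

and an analogous equation holds for $\ln Y_j$. The stochastic integrands are bounded, so the stochastic integrals are $o(t)$ almost surely. We work on this event.

Let $\hat u,\hat v$ be the scores (3.2) of the pair $(t\bar{\mathbf X}(t),t\bar{\mathbf Y}(t))$. Since $\max_i\ln X_i$ and $\max_j\ln Y_j$ are bounded, we obtain

$$\ln X_i=\hat u_i-\max\hat u+o(t),\qquad \ln Y_j=\hat v_j-\max\hat v+o(t), \tag{A.2}$$

and

$$\max\hat u+\max\hat v=\varepsilon\int_0^t\Big(1+\tfrac12|\mathbf X|^2+\tfrac12|\mathbf Y|^2\Big)ds+o(t). \tag{A.3}$$

Given $\lambda_\nu\to\infty$, pass to a subsequence along which the rescaled paths converge to some $(T,S)$. Their derivatives $\mathbf X(\lambda_\nu\,\cdot)$ and $\mathbf Y(\lambda_\nu\,\cdot)$ then converge weakly in $L^2$ on bounded intervals to $\dot T$ and $\dot S$.

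If $u_i<\max u$ at some time, then (A.2) shows that $X_i(\lambda_\nu\,\cdot)\to0$ uniformly near that time. So $T_i$ is constant there. The same holds for columns, and hence $(T,S)$ is a relaxed path.

Apply weak lower semicontinuity of the $L^2$ norm to the increments of (A.3) over each bounded interval. This gives

$$\frac{d}{dt}(\max u+\max v)\ge\varepsilon\Big(1+\tfrac12|\dot T|^2+\tfrac12|\dot S|^2\Big)$$

almost everywhere. Comparison with (A.1) yields $|\dot T|^2+|\dot S|^2\ge2$. Both derivatives are therefore pure almost everywhere, and $(T,S)$ is a fluid path. ∎

*Proof of Lemma 3.2.* We work on the almost sure event used above. If row $i$ does not die out, then $\lambda_\nu^{-1}\ln X_i(\lambda_\nu)\to0$ along some sequence $\lambda_\nu\to\infty$. By Lemma 3.1(b) and (A.2), row $i$ leads at time $1$ on some fluid path. So it is not silent.

Now suppose that row $i$ does not survive. If $\liminf\bar X_i=0$, then Lemma 3.1(b) gives a fluid path with $T_i(1)=0$. If $\limsup X_i<1$, then every limit path has $\dot T_i<1$ almost everywhere. Since $\dot T$ is pure, again $T_i(1)=0$. In both cases row $i$ is not active.

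Finally, the conditions $u_i(1)=\max u(1)$ and $T_i(1)=0$ pass to the limits in Lemma 3.1(a). The parameters for which row $i$ is not silent, and those for which it is not active, therefore form closed sets. ∎
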